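# The Bit Complexity of Heterogeneous Federated Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous federated multi-armed bandit (FMAB), $N$ agents on a graph play $K$ arms for $T$ slots, and an arm is judged by the average of its local means. We determine how many bits the agents must exchange. When all gaps are at least $\Delta$, the answer per agent is
$$\Phi=K\log\log(1/\Delta)+\min\{K\log(1/\Delta),\ \log T\},$$
up to a factor $O(\log N)$. On every fixed network the worst-case cost is therefore $\Theta(K\log\log T+\log T)$ bits. Per arm, this is exponentially less than the cost of transmitting estimates. The upper bound comes from *Sketch-based Successive Elimination* (Sketch-SE), which attains the centralized regret rate without knowing the gaps. The lower bound holds, with no free signalling through silence, for every algorithm with regret $T^{1-\alpha}$.

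## 1 Introduction

In the FMAB problem each agent samples its own reward distributions, while regret is measured against their average [Shi and Shen, 2021; Zhu et al., 2021]. An agent cannot find the best arm alone, however long it samples. Some communication is unavoidable, and the basic question is how much.

Zhang et al. [2025] studied this question at the level of bits. Their algorithm EpoInc-SE attains individual regret $O(\sum_i \log T/(N\Delta_i))$ with $O(\sum_i\sqrt{N\log T}/\Delta_i)$ bits, by sending a constant number of bits per active arm in each epoch. Their Remark 2 leaves the lower bound open.

Geometric epochs would reduce such a scheme to about $\log(1/\Delta)$ bits per arm and agent. This looks like the limit, since that many bits are needed to describe a local mean to accuracy $\Delta$. We show that it is the limit only when $\log T$ is at least of order $K\log(1/\Delta)$. In general, $\log\log(1/\Delta)$ bits per arm suffice, together with $\log T$ bits shared by all the arms.

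**Table 1:** Total communication when all gaps are at least $\Delta$.

| Method | Bits | Bits for fixed $N$ and $\Delta=T^{-1/4}$ |
|---|---|---|
| EpoInc-SE [Zhang et al., 2025] | $O(K\sqrt{N\log T}/\Delta)$ | $O(KT^{1/4}\sqrt{\log T})$ |
| Benchmark: one bit per agent, arm and geometric epoch | $NK\log(1/\Delta)$ | $\Theta(K\log T)$ |
| Sketch-SE (Theorem 2) | $O(N\Phi\log N)$ | $O(K\log\log T+\log T)$ |
| Lower bound (Corollary 1) | $\Omega(N\Phi)$ | $\Omega(K\log\log T+\log T)$ |

**Related Works.** Near-optimal regret under heterogeneous rewards is also obtained by Réda et al. [2022] and Liu et al. [2025]. With homogeneous rewards, the number of messages can be independent of $T$ [Wang et al., 2020]. The closest bit-level results use differential quantization over geometric epochs [Shi et al., 2021; Salgia and Zhao, 2023], which corresponds to the benchmark in Table 1. In particular, Salgia and Zhao use $O(d\log T)$ uplink bits per agent for $d$-dimensional linear bandits and prove a lower bound for that model. Karpov and Zhang [2024] bound the number of rounds needed for heterogeneous best-arm identification.

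Doubly logarithmic costs are known for comparing fixed numbers with constant error [Nisan, 1993; Viola, 2015]. In a bandit the numbers are noisy and change in every epoch, and discarding the best arm must have polynomially small probability. Repeating those protocols for every arm and epoch loses the saving.

For lower bounds, the information cost of one comparison is due to Braverman and Weinstein [2016], and the results of Göös et al. [2018] extend it to a conjunction of comparisons. Our two-party Lemmas 5 and 6 are variants of known bounds. We prove them because we need input distributions that are hard for many agents simultaneously.

**Contribution.**

(1) *An exponential saving per arm.* Sketch-SE attains the centralized regret rate on any connected graph with $O((K\log\log T+\log T)\log N)$ expected bits per spanning-tree link. On each instance with a unique best arm, its cost is also bounded independently of $T$.

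(2) *A matching lower bound.* Both terms of $\Phi$ are necessary. This answers the question of Zhang et al. [2025] up to constants in $K$, $T$ and $\Delta$, and up to $O(\log N)$ in the network size.

Section 2 states the model, Section 3 describes the algorithm, and Section 4 gives the results. Full proofs are in Appendix B.

## 2 Problem Formulation

Throughout, $\log$ has base 2, $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean norm. Implicit constants are absolute unless stated otherwise.

**Communication Model.** The agents are the vertices of a known connected undirected graph of diameter $D$. In each slot an agent pulls an arm and may then send a binary string to each neighbor. The agents have public coins (see Remark 1).

We use the usual convention of communication complexity that *silence carries no free information*. The slots, links, directions and lengths of an agent's messages must be determined by the public coins and the bits it has already sent or received. Self-delimiting messages are allowed. This convention strengthens our upper bound and is an assumption of our lower bound.

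**System Model.** The horizon is known, and $2\le N,K\le T$. When agent $j$ pulls arm $i$, it receives an independent sample from a distribution on $[0,1]$ with mean $\mu_{i,j}$. The global mean is $\mu_i=\frac1N\sum_j\mu_{i,j}$. Fix an optimal arm $i^*$ and put $\Delta_i=\mu_{i^*}-\mu_i$. Define
$$h_i=\log\min\{2/\Delta_i,\ T\}\in[1,\log T],$$
with $h_i=\log T$ if $\Delta_i=0$.

**Individual and group regret.** If agent $j$ pulls $A_j(t)$ in slot $t$, its regret is $R_j(T)=\sum_{t\le T}\Delta_{A_j(t)}$. The group regret is $R(T)=\sum_jR_j(T)$.

**Communication cost.** $C(T)$ is the total number of bits sent over all links.

## 3 Sketch-SE: Elimination without Sharing Estimates

### 3.1 Key Ideas and Algorithm Structure

We start from successive elimination [Even-Dar et al., 2006], with resolution $2^{-r}$ in epoch $r$. In units of this resolution, an active arm has gap $2^r\Delta_i$. The square of this quantity sums to $O(1)$ over the arm's lifetime. Sampling noise has variance $O(1/\log T)$ in these units, so it also sums to $O(1)$. We therefore design a test whose expected cost is proportional to the squared norm of the scaled empirical gaps.

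The test uses modular sums, in which the large differences between agents cancel without being transmitted. Such cheap tests sometimes fail. The agents keep a ledger of the evidence for all eliminations and audit the whole ledger with one short fingerprint per epoch. The probability that a mistake survives then falls faster than the epochs grow.

The ingredients have precedents: modular encoding of sums [Körner and Marton, 1979], periodic functions of Gaussian projections [Rahimi and Recht, 2007; Boufounos, 2012], decoding from random hashes [Slepian and Wolf, 1973], and rewinding after a failed check [Schulman, 1992].

### 3.2 Modular Communication

Fix a rooted breadth-first spanning tree. The root is an ordinary agent. A *sweep* takes $2D$ slots: partial sums travel up the tree, and the root's decisions travel down. During a sweep, agents pull the first active arm and discard the rewards. Let $Q=128N^2$, and call $\lceil\log Q\rceil=O(\log N)$ bits on each tree link a *word*. All public coins below are fresh.

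**Probe.** Suppose agent $j$ holds $y_j\in\mathbb R$. Draw public independent dithers $u_j$, uniform on $[0,1)$. The agents add the integers $\lfloor Qy_j+u_j\rfloor$ modulo $Q$ along the tree, at a cost of one word. The root subtracts $\sum_j(u_j-\frac12)$ and divides by $Q$. It obtains
$$\sum_jy_j+\varepsilon \pmod 1,\qquad \varepsilon=\frac1Q\sum_j\Big(\frac12-\operatorname{frac}(Qy_j+u_j)\Big).$$
Conditionally on everything before the dithers are drawn, the fractional parts are independent and uniform. Thus $\varepsilon$ is symmetric and independent of that past, and $|\varepsilon|\le\eta:=1/(256N)$.

A vector is *distributed* if it is a sum of $N$ vectors, one held by each agent. Any public linear function of a distributed vector can be probed.

**Angle.** For a distributed real vector $x$ and a scale $\lambda$, draw a public standard Gaussian vector $g$ and probe $\langle g,x\rangle/(2\pi\lambda)$. This gives $\phi=\langle g,x\rangle/\lambda+2\pi\varepsilon$, reduced to $(-\pi,\pi]$.

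**Fingerprint.** For a distributed $z\in\mathbb Z^d$, draw a public uniform $w\in[0,1)^d$ and probe $\langle w,z\rangle$. A candidate $z'\in\mathbb Z^d$ *matches* if the result is within $\eta$ of $\langle w,z'\rangle$ modulo 1. The true $z$ always matches. Any fixed $z'\ne z$ matches with probability $2\eta=1/(128N)$, since $\langle w,z-z'\rangle$ is uniform modulo 1.

### 3.3 Screening and Decoding

The first subroutine looks for large coordinates.

> **Algorithm 1: Screen$(x,r)$**
>
> **Input:** a distributed vector $x$ with at most $r$ coordinates, each in $[-2^r,2^r]$. Put $m=\lceil512\ln(512r)\rceil$.
>
> 1. *Gate.* Take 40 angles at scale 1. If all satisfy $|\phi|\le\frac12$, return $\emptyset$.
> 2. *Scale.* For $\lambda=1,2,4,\dots$, take $m\lambda^2$ angles at scale $\lambda$. Stop when their average cosine is at least $\frac34$, or when $\lambda=4^r$.
> 3. *Locate.* Take $m\lambda^2$ new angles at the final scale. Let $\hat x_i$ be the average of $\lambda g_i\sin\phi$. Announce and return $F=\{i:|\hat x_i|\ge\frac14\}$.

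The second subroutine, **Decode$(z,\delta)$**, recovers a distributed $z\in\mathbb Z^d$ at the root. It starts with $m=d+\lceil\log(1/\delta)\rceil$ and takes $m$ fingerprints. If some $z'$ with $\|z'\|_1\le Nm$ matches them all, it returns the first such $z'$. Otherwise it doubles $m$ and repeats.

In both subroutines, each batch of probes takes one sweep, and the root announces with one bit whether to continue.

### 3.4 Arm Elimination Policy

In epoch $r$, each agent pulls each active arm $n_r=\lceil 3\cdot4^r\ln T/N\rceil$ times. Let $\bar X^r_{i,j}$ be the average of these fresh samples, and define the distributed quantities
$$v_i^r=\frac{2^r}{N}\sum_j\bar X^r_{i,j},\qquad q_i^r=\sum_j\lfloor2^r\bar X^r_{i,j}\rfloor .$$
We omit the superscript for the current epoch. For any two active arms,
$$\big|(q_i-q_a)/N-(v_i-v_a)\big|<1.\tag{1}$$

> **Algorithm 2: Sketch-SE**
>
> Start with $S=[K]$ and an empty ledger. For $r=1,2,\dots$, until slot $T$:
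>
> 1. *Sample.* Each agent pulls each arm of $S$ exactly $n_r$ times. If the ledger is certified, skip Steps 2–6.
> 2. *Audit.* If the ledger is nonempty, take one fingerprint of the vector of its left-hand sides. If the vector of right-hand sides does not match, restart.
> 3. *Screen.* Draw a public uniform pivot $a\in S$. Put $x_i=v_i-v_a$ and $z_i=q_i-q_a$. Split $S\setminus\{a\}$ into at most $\lceil|S|/r\rceil$ blocks of size at most $r$. Run Screen on the blocks of $x$ in parallel, and let $F$ be the union of the outputs.
> 4. *Decode.* Put $\delta=1/(100r^2|S|)$. If $F\ne\emptyset$, compute $\hat z=\text{Decode}((z_i)_{i\in F},\delta)$. If some $\hat z_i\ge4N$, replace $F$ by $S\setminus\{a\}$ and decode once more.
> 5. *Eliminate.* Put $\hat z_a=0$, and let $b$ maximize $\hat z$ on $F\cup\{a\}$. Remove from $S$ each $i\in F\cup\{a\}$ with $\hat z_b-\hat z_i\ge3N$, and add the claim "$q^r_b-q^r_i=\hat z_b-\hat z_i$" to the ledger.
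> 6. *Certify.* If $|S|=1$ and $r$ is at least the sum of the epoch numbers of all claims, compute their left-hand sides exactly along the tree. If all claims are true, declare the ledger certified. Otherwise restart.

In Step 5 the root announces $b$ and the removed arms, using $O(1+|F|)$ bits per link. Each agent stores its share of the left-hand sides, and the root stores the right-hand sides. A restart discards everything and returns to $r=1$ and $S=[K]$.

## 4 Analysis

We begin with the guarantees of the two subroutines.

**Lemma 1.** *For every fixed input $x$, Screen includes each coordinate with $|x_i|\ge1$ in $F$ with probability at least $0.99$. Moreover, $\mathbb E|F|=O(\|x\|^2)$. It uses $O(r)$ sweeps and $O(1+\|x\|^2\log 2r)$ expected words.*

**Lemma 2.** *Decode returns $z$ with probability at least $1-\delta$. It always uses $O(d+\log(1/\delta)+\|z\|_1/N)$ words and $O(\log(2+\|z\|_1/N))$ sweeps.*

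Put $r_{\max}=\lceil\log T\rceil$. A *run* is an execution from a start until a restart or the end of epoch $r_{\max}$, ignoring the deadline $T$. Let $S_r$ be its active set at the beginning of epoch $r$, with $S_r=\emptyset$ after the run has ended.

**Lemma 3.** *There is an absolute constant $c$ such that, for every arm $i$ and every $r\le r_{\max}$,*
$$\mathbb P(i\in S_r)\le c\,16^{-\max\{r-h_i,\,0\}}.$$

### 4.1 Upper Bound

**Theorem 1 (Regret).** *Sketch-SE satisfies, for every agent $j$,*
$$\mathbb E[R_j(T)]=O\Big(\sum_{i:\Delta_i>0}\frac{\log T}{N\Delta_i}+K+D\log^2K\Big).$$
*The bound also holds with the sum replaced by $\sqrt{KT\log T/N}$. The group regret is at most $N$ times these bounds.*

**Theorem 2 (Communication cost).** *On every instance, Sketch-SE satisfies*
$$\mathbb E[C(T)]=O\bigg(N\log N\,\Big[\sum_{i\ne i^*}\log(2h_i)+\min\Big\{\sum_{i\ne i^*}h_i,\ \log T\Big\}\Big]\bigg).$$

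*Proof Sketch of Theorems 1 and 2.* After epoch $h_i$, the pulls and the squared scaled gap of arm $i$ grow by a factor 4 per epoch, while the bound on its survival probability falls by a factor 16. Its share of the gates is $1/r$ in epoch $r$, which sums to $O(\log 2h_i)$. Everything else costs $O(1)$ words per epoch until certification. See Appendices B.4 and B.5.

**Remark 1.** Public coins can be removed with $O(\log T)$ extra bits per link and $O(K+D)$ extra individual regret, by the argument of Newman [1991]. Let each agent privately round its rewards to Bernoulli variables with the same means. An execution is then determined by the public coins and a table of $NKT$ reward bits, and its cost is at most $T^{O(1)}$. By Hoeffding's inequality and a union bound over tables, some list of $T^{O(1)}$ coin sequences reproduces the expected cost and every expected pull count to within 1 on every table. The root picks one sequence at random and announces its index.

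### 4.2 Lower Communication Bound

**Theorem 3 (Communication lower bound).** *There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ be an integer and $0<\delta\le\frac18$. Suppose an algorithm on any connected graph satisfies $\mathbb E[R_j(T)]\le\delta T/(32NM)$ for all agents and all Bernoulli instances. Then on some Bernoulli instance with $\min_{i\ne i^*}\Delta_i\ge1/(16NM)$,*
$$\mathbb E[C(T)]=\Omega\Big(N\big[K\log\log M+\min\{K\log M,\ \log(1/\delta)\}\big]\Big).$$

*Proof Sketch of Theorem 3.* Half the agents receive independent random local means, and the other half nearly cancel them. To decide whether arm $K$ is optimal, each agent in the first half must verify $K-1$ comparisons with the rest of the network. One input distribution forces $\log\log M$ bits per comparison. A second forces the cost of reducing the error to $\delta$. See Appendix B.6.

**Corollary 1 (Bit complexity).** *Fix $\alpha\in(0,\frac14]$, and let $c_0$ be a sufficiently large absolute constant. Suppose that*
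$$K\le T^{1/4},\qquad c_0N\le T^{\alpha/4},\qquad 1/T\le\Delta\le(c_0N)^{-2}.$$
*Consider the algorithms whose expected individual regrets are at most $T^{1-\alpha}$ on all instances. Let $C^*$ be the infimum, over these algorithms, of the largest expected cost on instances with $\min_{i\ne i^*}\Delta_i\ge\Delta$. Then, on every connected graph,*
$$\Omega_\alpha(N\Phi)\le C^*\le O(N\Phi\log N).$$
*In particular, for a fixed network the worst-case cost over all instances is $\Theta(K\log\log T+\log T)$.*

**Remark 2.** On a fixed network, relaxing the regret from the centralized rate to $T^{0.99}$ saves only a constant factor in worst-case communication. The cost per arm is of order $\log\log(1/\Delta)$ when $\log T\le K\log\log(1/\Delta)$, and of order $\log(1/\Delta)$ when $T\ge\Delta^{-K}$. Between these regimes, the total cost is of order $\log T$.

## 5 Conclusion

Heterogeneous agents can attain the centralized regret rate with far fewer bits than it takes to describe their local estimates. On a fixed network, the worst-case price is $\log\log T$ bits per arm plus $\log T$ bits for all arms together, and neither term can be reduced. The remaining factor $\log N$ is open.

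## A Appendix / Preliminaries

A public-coin two-party protocol is a random choice $\omega$ of a deterministic protocol. On finite input sets we may take $\omega$ to be discrete. For fixed $\omega$, the inputs producing a given transcript form a rectangle. The transcripts are prefix-free, so their entropy is at most their expected length.

We also use a truncated form of Hilbert's inequality.

**Lemma 4.** *For finitely supported $f,g:\mathbb Z\to\mathbb R$ and any integer $M\ge1$,*
$$\Big|\sum_{0<|y-x|\le M}\frac{f(x)g(y)}{y-x}\Big|\le9\|f\|\,\|g\|.$$

*Proof.* By Parseval's identity it suffices to bound $2|\sum_{s=1}^M\sin(s\theta)/s|$ for $0<\theta\le\pi$. Terms with $s\le1/\theta$ contribute at most 1 to the inner sum. Sums of consecutive values of $\sin(s\theta)$ have absolute value at most $1/\sin(\theta/2)$. By Abel summation, the remaining terms contribute at most $\theta/\sin(\theta/2)\le\pi$. Finally, $2(1+\pi)<9$. ∎

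## B Appendix / Proofs

### B.1 Proof of Lemma 1

Since $|2\pi\varepsilon|<0.02$, the constant $\kappa=\mathbb E\cos(2\pi\varepsilon)$ lies in $[0.9998,1]$. The symmetry and independence of $\varepsilon$, the Gaussian characteristic function and its derivative give
$$\mathbb E\cos\phi=\kappa e^{-\|x\|^2/(2\lambda^2)},\qquad \mathbb E[\lambda g_i\sin\phi]=\kappa x_ie^{-\|x\|^2/(2\lambda^2)}.\tag{2}$$

**Gate.** Say the gate *opens* if Step 1 does not return. This requires $|\langle g,x\rangle|>0.48$ for one of the 40 angles. By Chebyshev's inequality,
$$\mathbb P(\text{open})\le\min\{1,200\|x\|^2\}.\tag{3}$$
Suppose $\|x\|\ge1$, and let $p=\mathbb P(|\phi|\le\frac12)$. By (2), $p\cos\frac12-(1-p)\le e^{-1/2}$, so $p\le0.86$. The gate then stays closed with probability at most $0.86^{40}<0.003$.

**Scale.** By (2), the mean cosine is below $\frac58$ if $\lambda<\|x\|$ and above $\frac78$ if $\lambda\ge2\|x\|$. Also $\|x\|\le2^r\sqrt r\le4^r$. By Hoeffding's inequality, the probability of stopping at a given $\lambda<\|x\|$ is at most $e^{-m\lambda^2/128}\le e^{-24\lambda^2}$. The same bound holds for continuing past a given $\lambda\ge2\|x\|$.

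Hence the final scale is below $\|x\|$ with probability less than $0.001$. A scale $\lambda>\max\{1,4\|x\|\}$ is reached with probability at most $e^{-6\lambda^2}$. Given that the gate opens, Steps 2 and 3 therefore use $O(m(1+\|x\|^2))$ angles in expectation. By (3), the unconditional expectation is $O(m\|x\|^2)$.

**Locate.** Let $W=g_i\sin\phi$, and let $W'$ be an independent copy. Jensen's inequality, convexity and $|W|\le|g_i|$ give
$$\mathbb Ee^{t(W-\mathbb EW)}\le\mathbb E\cosh(t(W-W'))\le\mathbb E\cosh(2tW)\le e^{2t^2}.$$
Conditionally on the final scale, the Chernoff bound yields
$$\mathbb P\big(|\hat x_i-\mathbb E\hat x_i|\ge\tfrac18\big)\le2e^{-m/512}\le\frac1{256r}.\tag{4}$$
If $|x_i|\ge1$ and $\lambda\ge\|x\|$, then $|\mathbb E\hat x_i|\ge0.6$ by (2). So a coordinate with $|x_i|\ge1$ is missed with total probability at most $0.003+0.001+1/256<0.01$.

At most $64\|x\|^2$ coordinates have $|x_i|>\frac18$. Each other coordinate has $|\mathbb E\hat x_i|\le\frac18$, so (4) bounds its probability of selection once the gate opens. Thus
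$$\mathbb E|F|\le64\|x\|^2+\mathbb P(\text{open})/256=O(\|x\|^2).$$
Announcing $F$ takes $O((1+|F|)\log2r)$ bits per link and is needed only if the gate opens. There are at most $2r+3$ sweeps. ∎

### B.2 Proof of Lemma 2

Since $m\ge d$ and $N\ge2$, the number of candidates at stage $m$ is at most
$$2^d\binom{Nm+d}{d}\le2^m\binom{Nm+m}{m}\le(2e(N+1))^m\le(9N)^m.$$
Some wrong candidate matches with probability at most $(9/128)^m$. Summing over $m\ge d+\lceil\log(1/\delta)\rceil$ gives at most $\delta$. The procedure stops at the latest when $Nm\ge\|z\|_1$, because $z$ is then a matching candidate. The bounds on words and sweeps follow from the doubling. ∎

### B.3 Proof of Lemma 3

If $h_i=\log T$, then $r-h_i<1$ and the claim is trivial. Assume that $h_i=\log(2/\Delta_i)$.

Call epoch $r$ *accurate* if $|v_l-2^r\mu_l|\le1$ for all $l\in S_r$. Given the past, Hoeffding's inequality shows that it is inaccurate with probability at most
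$$2Ke^{-2Nn_r4^{-r}}\le2T^{-5}.\tag{5}$$
Some epoch of the run is therefore inaccurate with probability at most $2T^{-4}\le32\cdot16^{-r_{\max}}$.

Let $E_r$ be the event that $i\in S_r$ and all earlier epochs were accurate. We claim that
$$\mathbb P(E_{r+1})\le\mathbb P(E_r)/16\qquad\text{whenever }2^r\Delta_i\ge11.\tag{6}$$
Condition on a history in $E_r$.

**Case 1: the ledger contains a false claim.** Then it has not been certified. The audit ends the run except with probability $1/(128N)$.

**Case 2: all claims are true.** Suppose arm $l$ was removed in epoch $s$ by comparison with $b$. By (1), $v_b^s-v_l^s>2$, and accuracy gives $\mu_b>\mu_l$. Hence $i^*\in S_r$. Since $i\in S_r$ too, the ledger is not certified.

Condition further on accurate samples in epoch $r$ and on the pivot. Then $v_{i^*}-v_i\ge9$. There are two possibilities.

- Suppose $x_{i^*}\ge5$. With probability at least $0.99$, Screen selects $i^*$. By (1), $z_{i^*}>4N$. If decoding is correct, all coordinates are then decoded, and $z_b-z_i\ge q_{i^*}-q_i>8N$.
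- Suppose $x_{i^*}<5$, so that $x_i<-4$. With probability at least $0.99$, Screen selects $i$. If decoding is correct, then $z_b-z_i\ge-z_i>3N$.

In either case $i$ is removed, except with probability $0.01+2\delta\le0.03<1/16$. This proves (6).

The condition in (6) holds for $r\ge h_i+3$. Therefore $\mathbb P(E_r)=O(16^{-\max\{r-h_i,0\}})$. Adding the probability of an inaccurate epoch proves the lemma. ∎

### B.4 Proof of Theorem 1

**Reduction to one run.** Since $n_{r_{\max}}\ge T$, the actual execution is an initial segment of a sequence of independent, identically distributed runs. A restart requires a false claim, and hence a decoding error. Its probability is at most $\sum_r2/(100r^2)<\frac12$ per run. Whether a run is started depends only on earlier runs. Expected regret, pull counts and cost are thus at most twice their values for one run.

**Sampling.** By Lemma 3, sampling an arm with $\Delta_i>0$ contributes
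$$\Delta_i\sum_rn_r\,\mathbb P(i\in S_r)=O\Big(\Delta_ih_i+\Delta_i4^{h_i}\frac{\log T}N\Big)=O\Big(1+\frac{\log T}{N\Delta_i}\Big).\tag{7}$$

**Sweeps.** We always have $\|z\|_1/N\le K2^r$. By Lemmas 1 and 2, epoch $r$ has $O(r+\log K)$ sweeps. Lemma 3 and $\Delta_i\le2^{1-h_i}$ give $\Delta_i\mathbb P(i\in S_r)=O(2^{-r})$. The largest gap in $S_r$ therefore has expectation $O(\min\{1,K2^{-r}\})$. The regret during sweeps is
$$O\Big(D\sum_r(r+\log K)\min\{1,K2^{-r}\}\Big)=O(D\log^2K).$$

This proves the first bound. For the second, put $\gamma=\sqrt{K\log T/(NT)}$. Arms with gap at most $\gamma$ contribute at most $\gamma T$ in the actual execution. Apply (7) to the others. ∎

### B.5 Proof of Theorem 2

By the reduction in B.4, it suffices to count words in one run.

**Cost of one epoch.** Condition on the history before an epoch $r$ that begins uncertified, and put
$$W_r=\sum_{i\in S_r}\Big(4^r\Delta_i^2+\frac1{\ln T}\Big).$$
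The variable $\xi_i=v_i-2^r\mu_{i^*}$ has mean $-2^r\Delta_i$ and variance at most $4^r/(4Nn_r)\le1/\ln T$. We have $x_i=\xi_i-\xi_a$, and the pivot is uniform and independent of the samples. Hence
$$\mathbb E\|x\|^2\le2\sum_{i\in S_r}\mathbb E\xi_i^2+2|S_r|\,\mathbb E\xi_a^2\le4W_r.$$
By Lemma 1, screening costs
$$O\big(1+|S_r|/r+W_r\log2r\big)\tag{8}$$
words in expectation, and its output satisfies $\mathbb E|F|=O(W_r)$.

By (1), $|z_i|/N\le2+x_i^2$. Since $\ln|S_r|\le\ln r+|S_r|/r$, we also have $\log(1/\delta)=O(\log2r+|S_r|/r)$. The first decoding occurs only when $|F|\ge1$. By Lemma 2, it costs
$$O\big(|F|\log2r+\|x\|^2+|S_r|/r\big)$$
words, which is within (8) in expectation.

The second decoding obeys the same bound, in terms of the original $F$, with an extra $O(|S_r|)$. Suppose it occurs although the first decoding was correct and the epoch is accurate. Then some $z_i\ge4N$, so $v_i-v_a>3$ and $2^r\Delta_a>1$. At most $W_r$ active arms satisfy this last inequality. Using (5), the probability of a second decoding is at most
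$$\delta+2T^{-5}+W_r/|S_r|.$$
The extra term thus has expectation $O(1+W_r)$.

The audit costs $O(1)$ words, and Step 5 costs at most a constant times one plus the cost of decoding. So (8) bounds the expected cost of Steps 2–5.

**Summing over arms.** The constant term of (8) and the contribution of $i^*$ are $O(1)$ per uncertified epoch. For $i\ne i^*$, use Lemma 3 together with $4^r\Delta_i^2\le4^{1+r-h_i}$ and $h_i\le\log T$. The total contribution of arm $i$ is at most a constant times
$$\sum_{r\ge1}16^{-\max\{r-h_i,0\}}\Big[\frac1r+\Big(4^{r-h_i}+\frac1{\ln T}\Big)\log2r\Big]=O(\log2h_i).\tag{9}$$

**Uncertified epochs.** Let $L\le r_{\max}$ be the number of epochs that begin uncertified. Let $t_i$ be the number of epochs with $i\in S_r$. If $S_L$ contains some $i\ne i^*$, then $L\le t_i$. Otherwise $S_L=\{i^*\}$, and Step 6 was not triggered in epoch $L-1$. The claims then have epoch numbers $t_i$ for $i\ne i^*$, so $L-1<\sum_{i\ne i^*}t_i$.

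In both cases $L\le\sum_{i\ne i^*}t_i$. Lemma 3 gives $\mathbb Et_i=O(h_i)$, and so
$$\mathbb EL=O\Big(\min\Big\{\sum_{i\ne i^*}h_i,\ \log T\Big\}\Big).\tag{10}$$

**Certification.** For a claim from epoch $s$, all partial sums are integers in $[-N2^s,N2^s]$. Computing it exactly takes $O(s)$ words. Step 6 is executed at most once per run, and its trigger ensures that it costs $O(L)$ words.

Add (9) over $i\ne i^*$ to (10). Each word is $O(\log N)$ bits on each of $N-1$ links, which proves the theorem. ∎

### B.6 Proof of Theorem 3

Put $k=K-1$, and consider the following two-party problem. Alice holds $x\in[M]^k$, Bob holds $y\in\{1-M,\dots,2M\}^k$, and they must accept exactly when $x_i\le y_i$ for all $i$.

In Lemmas 5 and 6, fix a public-coin protocol with error at most $\delta\le\frac18$ on every input. Its transcript $\Pi$ includes the answer. Let $X$ be uniform on $[M]^k$. Expected lengths may be assumed finite.

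The first lemma is the standard collision argument for small-error equality testing.

**Lemma 5.** *The expected length $\ell_0$ on input $(X,X)$ satisfies $\ell_0\ge\frac14\min\{k\log M,\log(1/\delta)\}-1$.*

*Proof.* By Markov's inequality, $(X,X)$ is accepted within $4\ell_0$ bits with probability at least $1-\delta-\frac14\ge\frac12$. For fixed coins there are at most $2^{4\ell_0}$ transcripts of at most that length. Let $X'$ be an independent copy of $X$. By Cauchy–Schwarz over transcripts and then over coins, $(X,X)$ and $(X',X')$ produce the same accepting transcript with probability at least $2^{-4\ell_0-2}$.

In that event, the rectangle property shows that both $(X,X')$ and $(X',X)$ are accepted. Unless $X=X'$, one of these answers is wrong. Thus $2^{-4\ell_0-2}\le M^{-k}+2\delta$, which gives the claim. ∎

Let $\Lambda=\sum_{u=1}^M1/u\ge\ln M$. The *harmonic law* gives mass $1/(u\Lambda)$ to each $u\in[M]$. The next proof combines the direct-sum method [Bar-Yossef et al., 2004; Braverman and Rao, 2014] with a discrepancy argument for comparison [Braverman and Weinstein, 2016; Srinivasan and Yehudayoff, 2023].

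**Lemma 6.** *Let $Y=X+s$, where the coordinates of $s$ are harmonic and independent of each other and of $X$. If $\Lambda\ge72^2$, the expected length $\ell_1$ on input $(X,Y)$ satisfies $\ell_1\ge k(\frac14\ln\Lambda-\frac32)$.*

*Proof.* We measure information in nats.

**Reduction to one coordinate.** Put $Z_i=(\omega,\Pi,X_{<i},Y_{>i})$. The pairs $(X_i,Y_i)$ are independent of each other and of $\omega$. Therefore
$$I(Z_i;Y_i\mid X_i)\le I(\omega,\Pi,X_{-i},Y_{>i};Y_i\mid X_i)=I(\Pi;Y_i\mid X,Y_{>i},\omega).$$
Similarly, $I(Z_i;X_i\mid Y_i)\le I(\Pi;X_i\mid Y,X_{<i},\omega)$. By the chain rule, each right-hand side sums over $i$ to at most $H(\Pi\mid\omega)\le\ell_1$. So for some $i$, with $Z=Z_i$,
$$J:=I(Z;Y_i\mid X_i)+I(Z;X_i\mid Y_i)\le2\ell_1/k.\tag{11}$$

From now on, $x$ and $y$ denote values of coordinate $i$, and the other coordinates keep their original law. Given $(\omega,X_{<i},Y_{>i})$, the remaining inputs $X_{>i}$ and $Y_{<i}$ are independent. By the rectangle property, there are nonnegative functions $f_z,g_z$ such that, for every legal pair $(x,y)$,
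$$P(z\mid x,y)=f_z(x)g_z(y).$$

Let $P$ be the law of $(X_i,Y_i,Z)$. Let $P'$ be its law when $Y_i=X_i-s_i$ instead. The correct answer is "accept" under $P$ and "reject" under $P'$, so
$$P(\text{accept})-P'(\text{accept})\ge\tfrac34.\tag{12}$$
Moreover, for $x\in[M]$,
$$P(x,y,z)-P'(x,y,z)=\frac{f_z(x)g_z(y)}{M\Lambda\,(y-x)}\quad\text{if }0<|y-x|\le M,\tag{13}$$
and the difference is zero otherwise.

**Using the information bound.** Where the denominators are positive, define
$$\rho_z(x)=\frac{f_z(x)^2}{M\,P(X_i=x,Z=z)},\qquad\sigma_z(y)=\frac{g_z(y)^2}{M\,P(Y_i=y,Z=z)}.$$
Then $\rho_z(x)\sigma_z(y)=L_1L_2$, where
$$L_1=\frac{P(z\mid x,y)}{M\,P(X_i=x,Z=z)},\qquad L_2=\frac{P(z\mid x,y)}{M\,P(Y_i=y,Z=z)}.$$
Under $P$, $X_i$ is uniform on $M$ values and $Y_i$ takes at most $2M$ values. Hence
$$\mathbb E_P\ln(L_1L_2)=J+H(X_i)+H(Y_i)-2\ln M\le J+\ln2.$$
Both marginals have all masses at most $1/M$, which gives $\mathbb E_P[1/L_1]\le1$ and $\mathbb E_P[1/L_2]\le1$. The negative part of $\ln(L_1L_2)$ is at most $1/L_1+1/L_2$, so its positive part has expectation at most $J+3$. By Markov's inequality,
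$$P(\rho\sigma>\Lambda)\le(J+3)/\ln\Lambda.\tag{14}$$

**Using Hilbert's inequality.** Fix $z$ with $P(z)>0$. For $t\in\mathbb Z$, put
$$A_t=\{x:2^{t-1}<\rho_z(x)\le2^t\},\qquad B_t=\{y:2^t\sigma_z(y)\le2\Lambda\}.$$
The rectangles $A_t\times B_t$ are disjoint. They cover all pairs with $P(x,y,z)>0$ and $\rho_z(x)\sigma_z(y)\le\Lambda$. The definitions of $\rho$ and $\sigma$, with a geometric sum over $t$ in the second case, give
$$\sum_t2^{-t}\|f_z\mathbf 1_{A_t}\|^2\le MP(z),\qquad\sum_t2^t\|g_z\mathbf 1_{B_t}\|^2\le4\Lambda MP(z).$$
Apply (13) and Lemma 4 to each rectangle, and then Cauchy–Schwarz:
$$P(Z=z,\ \rho\sigma\le\Lambda)-P'(Z=z)\le\frac9{M\Lambda}\sum_t\|f_z\mathbf 1_{A_t}\|\,\|g_z\mathbf 1_{B_t}\|\le\frac{18}{\sqrt\Lambda}P(z).$$
Summing over accepting $z$ and using (12) and (14), we obtain
$$\frac34\le\frac{J+3}{\ln\Lambda}+\frac{18}{\sqrt\Lambda}.$$
Thus $J\ge\frac12\ln\Lambda-3$, and (11) completes the proof. ∎

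**A hard distribution for all agents at once.** We use symmetrization in the spirit of Phillips et al. [2012]. Put $n=\lfloor N/2\rfloor$. Let $U_{i,j}$, for $i\le k$ and $j\le n$, be independent and uniform on $[M]$. Independently, let $s$ be either the zero vector or a vector of independent harmonic coordinates. For $i\le k$, define Bernoulli means
$$\mu_{i,j}=\frac12+\frac{U_{i,j}}{8M}\quad(j\le n),\qquad\mu_{i,j}=\frac12-\frac{s_i+\frac12+\sum_{l\le n}U_{i,l}}{8Mn}\quad(n<j\le2n).$$
All other local means equal $\frac12$. Then
$$\mu_K=\frac12,\qquad\mu_i=\frac12-\frac{s_i+1/2}{8MN}\quad(i\le k).\tag{15}$$
Under both laws of $s$, arm $K$ is optimal and all other gaps are at least $1/(16MN)$.

**Simulation by two parties.** Fix $j\le n$. Given inputs $(x,y)$, Alice and Bob draw the $U_{i,l}$ with $l\ne j$ publicly. They consider the instance with $U_{i,j}=x_i$ and $s=y-x$. Alice knows the means of agent $j$. Bob knows all the others, because
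$$s_i+\sum_{l\le n}U_{i,l}=y_i+\sum_{l\ne j}U_{i,l}.$$
This quantity has absolute value at most $(n+1)M$, so all means lie in $[0,1]$ for every legal input.

Alice simulates agent $j$, and Bob simulates the rest. The algorithm's coins and the uniform variables that generate the rewards are public. The two parties exchange exactly the bits on the links at $j$. By the convention of Section 2, this is a two-party protocol. With one more bit, Alice accepts if agent $j$ pulled arm $K$ more than $T/2$ times.

If $x\le y$, then by (15) every arm other than $K$ has gap at least $1/(16MN)$. Otherwise some $s_i\le-1$, and arm $K$ has gap at least $1/(16MN)$. A wrong answer thus implies $R_j(T)\ge T/(32MN)$. By Markov's inequality, the protocol has error at most $\delta$ on every input.

**Summing over agents.** Under the input distributions of Lemmas 5 and 6, the simulated instance has exactly the two laws defined above, whichever $j$ was chosen. Each bit lies on a link at no more than two agents. Averaging over the two laws gives
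$$\mathbb E[C(T)]\ge\frac n4\Big[k\Big(\frac14\ln\ln M-\frac32\Big)+\frac14\min\{k\log M,\log(1/\delta)\}-3\Big].$$
Since $n\ge N/3$ and $k\ge K/2$, this has the required order when $M_0$ is large enough. Some instance in the support attains at least the average. ∎

### B.7 Proof of Corollary 1

The assumptions force $T\ge c_0^{16}$. For large $c_0$, the second bound of Theorem 1 is therefore at most $T^{3/4}\le T^{1-\alpha}$, so Sketch-SE is among the algorithms considered. Theorem 2 with $h_i\le\log(2/\Delta)$ gives the upper bound.

For the lower bound, put
$$V=\min\{1/\Delta,\ T^{\alpha/2}\},\qquad M=\lfloor V/(16N)\rfloor,\qquad\delta=2T^{-\alpha/2}.$$
Since $V\ge(c_0N)^2$, we have $M\ge\sqrt V\ge M_0$ and $\delta\le\frac18$. Also $1/(16NM)\ge\Delta$ and $\delta T/(32NM)\ge T^{1-\alpha}$. Theorem 3 therefore applies. It gives $\Omega_\alpha(N\Phi)$, because $\log M\ge\frac\alpha4\log(1/\Delta)$ and $\log(1/\delta)\ge\frac\alpha4\log T$.

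For the last statement, take $\Delta=1/T$ in the lower bound and use $h_i\le\log T$ in Theorem 2. ∎

## C Appendix / Limitations

- The bounds differ by $O(\log N)$. They concern expected cost, and the constants have not been optimized.
- The lower bound charges for information conveyed by silence or timing, and it counts each link separately. It is not claimed for models where timing is free or a broadcast is charged once.
- Decode uses exhaustive search at the root. We do not claim a polynomial running time.
- The algorithm needs a known horizon and a fixed, reliable spanning tree.
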